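# Constant-Step Estimation of Algebraic Connectivity over Random Digraphs: A Polynomial Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with i.i.d. link failures, the algebraic connectivity $\lambda_2$ of the expected graph is commonly taken to determine both the speed of consensus and the output of the constant-step stochastic power iteration. We determine, up to the value of an exponent, how small the step must be in the worst case for this to hold almost surely in the long run. We consider balanced weighted digraphs on $N$ nodes with normalized degrees and an undirected expected graph. The weights have polynomially many bits, and the failure law satisfies an inverse-polynomial nondegeneracy condition. For a fixed accuracy, every step below $c/\log N$ is safe if there is a constant eigengap, and every step below $c/(N\log N)$ is safe in general. Our main result shows that a power of $N$ cannot be avoided. For every step $\varepsilon\le1/2$ and every $\delta\in(0,1)$, we construct a network of size polynomial in $1/(\varepsilon\delta)$ with $\lambda_2\le\delta$, whose almost sure consensus rate is at least $\varepsilon/20$. On this network the time-averaged connectivity estimate has lower limit at least $1/40$ from every initialization. The example depends on $\varepsilon$, uses asymmetric and spatially correlated fluctuations, and has a large exponent.

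## I. Introduction

The links of a wireless network appear and disappear because of fading and collisions. The usual way to summarize such a network is to average its Laplacian and take the second smallest eigenvalue $\lambda_2$ of the result. Di Lorenzo and Barbarossa [1] treat this number as the effective connectivity of the network. They estimate it by a stochastic power iteration and use the estimate to control the transmit power. Their model allows asymmetric and spatially correlated failures, and their distributed implementation requires each graph to be balanced.

The convergence theorem in [1] concerns diminishing steps. A method that keeps adapting needs a constant step, and that version is supported there by simulations. This leaves a basic question: how small must a constant step be for the network to behave like its expected graph indefinitely?

The available results suggest that the size of the network should matter little. The mean square rate of consensus is governed by $\lambda_2$ [2], and the rate of convergence in probability is studied in [3]. The stochastic power iteration is a form of Oja's method [4]. Its finite-sample guarantees depend only logarithmically on the dimension, both with an eigengap [5] and without one [6], [7]. However, these analyses let the step decrease or tune it to the horizon.

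For a fixed step, Zheng [8] constructs periodic inputs on which Oja's method fails. Buzaglo *et al.* [9] show that a randomly drawn step succeeds on average, for arbitrary bounded positive semidefinite inputs fixed in advance. Neither result decides what happens for a prescribed step and i.i.d. inputs.

That question concerns a Lyapunov exponent. Kifer [10] showed that a rare matrix which exchanges two directions can change such an exponent by a fixed amount. His rare matrix is far from the identity, whereas all our matrices are close to it. The continuity theorem of Avila, Eskin and Viana [11] holds in each fixed dimension, but does not give the dependence on $N$ needed here.

This paper makes three contributions.

1. We construct networks of polynomial size whose almost sure consensus rate is arbitrarily larger than $\lambda_2$ predicts, at any prescribed step.
2. For laws of finite description, we prove an infinite-horizon guarantee valid at every step below an explicit bound. Together with the first result, this shows that the worst-case safe step is an inverse power of the network size.
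3. As a tool, we prove a finite-time counterpart of Furstenberg's lemma on stationary measures [12], with bounds polynomial in the dimension. It applies to discrete laws. Dimension-dependent estimates for certain continuous ensembles appear in [13].

Section II gives the model and the guarantee. Section III states the main result and explains its mechanism. Section IV concludes. The proofs are in the appendices. Throughout, $c,C$ denote positive absolute constants that may change from line to line.

## II. Estimation of Algebraic Connectivity with a Constant Step

### A. Random Graph Model

Consider $N\ge3$ nodes. At time $k$, node $i$ gives weight $a_{ij}[k]\ge0$ to node $j\ne i$. The Laplacian $L[k]$ has off-diagonal entries $-a_{ij}[k]$ and diagonal entries $\sum_ja_{ij}[k]$, called degrees. The graph is *balanced* if $\mathbf 1^TL[k]=0$. Undirected graphs are balanced.

*Assumption A.1 (Random links):* The matrices $L[k]$ are i.i.d. and balanced, with degrees at most $1/2$. Their mean $\bar L$ is symmetric, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

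The degree bound only fixes the units. It gives $\|L[k]\|\le1$. By Cauchy–Schwarz and balance,

$$\|L[k]x\|^2\le\tfrac12\sum_{i,j}a_{ij}[k](x_i-x_j)^2=x^TL[k]x.\tag{1}$$

*Assumption A.2 (Finite description):* All weights are integer multiples of $1/d_0$, for a positive integer $d_0\le2^b$ with $b\ge1$. There is $p\in(0,1]$ such that, for every linear space of matrices, the probability that $L[k]$ belongs to it is either $1$ or at most $1-p$.

The second condition holds if every possible graph has probability at least $p$. It also holds if undirected links fail independently with probabilities in $[p,1-p]$. To see this, take a linear functional that is not a.s. zero. If it is not constant, condition on all links except one on which it depends.

### B. Stochastic Power Iteration

Fix $0<\varepsilon\le1/2$. The consensus matrix $W[k]=I-\varepsilon L[k]$ is doubly stochastic, with singular values in $[1/2,1]$. Let $\Phi[k]$ be the restriction of $W[k-1]\cdots W[0]$ to $\mathbf 1^\perp$. By the Furstenberg–Kesten theorem [14], the limit

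$$\rho(\varepsilon)=\lim_{k\to\infty}\frac{-\log\|\Phi[k]\|}{\varepsilon k}=\sup_{k\ge1}\frac{-\mathbb E\log\|\Phi[k]\|}{\varepsilon k}\tag{2}$$

exists a.s. Thus $\varepsilon\rho(\varepsilon)$ is the almost sure rate of consensus. The expected graph predicts $\rho(\varepsilon)\approx\lambda_2$.

> **Table 1: Constant-Step Stochastic Power Iteration**
>
> Choose a unit vector $x[0]\perp\mathbf 1$. For $k=0,1,\dots$:
> 1. Update the estimate $z[k+1]=\frac1{k+1}\sum_{l=0}^kx^T[l]L[l]x[l]$.
> 2. Set $x[k+1]=W[k]x[k]/\|W[k]x[k]\|$.

The adaptive method of [1] smooths the Rayleigh quotients with a constant-gain filter. The long-run time average of its output has the same limit points as $z[k]$.

For a unit vector $x$, put $a=x^TL[k]x$. From (1) and $\|W[k]x\|\ge1-\varepsilon a$,

$$(1-\varepsilon/2)\,\varepsilon a\le-\log\|W[k]x\|\le\varepsilon a/(1-\varepsilon).$$

Summing over time gives, almost surely,

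$$\liminf_k z[k]\ge(1-\varepsilon)\rho(\varepsilon),\qquad\limsup_k z[k]\le(1+\varepsilon)\rho(\varepsilon).\tag{3}$$

The first bound holds for every $x[0]$. The second holds for a uniformly random $x[0]$, since the probabilities of $\|\Phi[k]x[0]\|\le e^{-\sqrt k}\|\Phi[k]\|$ are summable. The algorithm therefore measures $\rho(\varepsilon)$, and it remains to compare this number with $\lambda_2$.

**Theorem 1:** Let A.1 and A.2 hold.

(i) Suppose that $\bar L$ has no eigenvalue in $(\lambda,\lambda+\Delta)$, where $\lambda\ge\lambda_2$ and $0<\Delta\le1$. If

$$\varepsilon\le\frac{c\,\Delta}{\log(Nb/(p\Delta))},\tag{4}$$

then $(1-\varepsilon)\lambda_2\le\rho(\varepsilon)\le\lambda+C\varepsilon$.

(ii) Without any gap assumption, for $0<\delta\le1$,

$$\varepsilon\le\frac{c\,\delta}{N\log(Nb/(p\delta))}\quad\Longrightarrow\quad|\rho(\varepsilon)-\lambda_2|\le\delta.$$

*Proof.* See Appendix B. ∎

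*Remark 1:* Over an infinite horizon, unlikely runs of graphs will occur, and they may push the iterate away from the slow eigenvectors. Concentration bounds show that such runs are rare. The additional work in Theorem 1 is to bound the time needed to recover from them.

## III. Failure at Polynomially Small Steps

In view of the gap-free results [6], [7], one might expect the factor $N$ in Theorem 1(ii) to be removable. It cannot be replaced by any factor $N^{o(1)}$.

**Theorem 2:** For every $0<\varepsilon\le1/2$ and $0<\delta<1$, there is a random graph on $N\le(2/(\varepsilon\delta))^C$ nodes that satisfies A.1, satisfies A.2 with $b=N$ and $p=1/N$, and has

$$\lambda_2\le\delta,\qquad\rho(\varepsilon)\ge\frac1{20}.$$

In particular, $\liminf_kz[k]\ge1/40$ almost surely, for every initial vector.

*Proof.* See Appendix C. ∎

To combine the theorems, let $\varepsilon^*(n)$ be the supremum of the $\varepsilon_0\le1/2$ with the following property: $|\rho(\varepsilon)-\lambda_2|\le1/100$ for all $\varepsilon\le\varepsilon_0$ and all laws satisfying A.1 and A.2 with $\max(N,b,1/p)\le n$.

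**Corollary 1:** For $n\ge3$,

$$\frac{c}{n\log n}\le\varepsilon^*(n)\le Cn^{-c}.$$

*Proof.* Apply both theorems with $\delta=1/100$. ∎

*Mechanism:* Arrange modes along a line, with damping that increases with height. Random moves translate a Gaussian packet up or down. Upward moves are slightly more frequent, but carry a slightly smaller scalar factor. The mean matrix is then symmetric, although a typical trajectory climbs.

Ordinarily the small tail that the packet leaves at the bottom would overtake it. We remove this tail exactly, by an exponentially small change of the matrices. The sensitivity of a traveling front to a cutoff in its tail is familiar from [15]. Here the cancellation is made possible by attaching to the packet a counter for its position modulo an integer. The counter stays within about the square root of the travel time, so it can be read with a subexponential loss.

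This conveyor lifts only special vectors, and it has slow modes of its own. We combine it with its transpose and with a store of constantly many compartments. A bounded number of lifts then clears all slow modes into a strongly damped trap. Such a sequence has inverse-polynomial probability, and a trap of polynomial dimension blocks the return flow for long enough.

*Remark 2:* By Jensen's inequality, the Fiedler vector $u_2$ of $\bar L$ satisfies $\mathbb E\|\Phi[k]u_2\|^2\ge(1-\varepsilon\delta)^{2k}$ in this example. Mean square analysis therefore cannot detect the phenomenon.

*Remark 3:* The matrix $I-\varepsilon L$ is a positive multiple of $I+\frac{\varepsilon}{1-\varepsilon}(I-L)$. Hence Theorem 2 is also a failure result for constant-step Oja iteration, with bounded i.i.d. nonsymmetric samples whose mean is symmetric and positive semidefinite.

## IV. Conclusions

For balanced random networks of polynomial description size with an undirected mean, a sufficiently small constant step makes both consensus and the stochastic power iteration follow $\lambda_2$ almost surely. With a constant eigengap, a step of order $1/\log N$ suffices. Without a gap, an inverse power of $N$ is sufficient and, in the worst case, necessary.

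The lower bound is a statement about scaling. We have not optimized its exponent: the proof gives $N\le(C/(\varepsilon\delta))^{10^6}$. The example has dense, finely tuned weights and depends on the step. We do not determine the optimal exponent, nor whether a polynomial-size example exists when every graph is undirected or when links fail independently.

## Appendix A: Standard Facts

Besides the inequalities of Azuma, Chernoff and Kolmogorov, we use three classical facts.

*Fact 1 (Burnside–Wedderburn):* Let $\mathcal A$ be a unital algebra of complex $N\times N$ matrices, with radical $\mathcal J$. Then $\mathcal A/\mathcal J$ is the direct sum of the algebras $\mathrm{End}(V)$ over the nonisomorphic composition factors $V$ of $\mathbb C^N$. The form $\operatorname{tr}(SS')$ is well defined and nondegenerate on this quotient.

*Fact 2 (Parallel sums [16]):* For positive definite $Q,Q'$ and $x\ne0$, put $a=x^*Qx$ and $a'=x^*Q'x$. Then
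$$x^*(Q^{-1}+Q'^{-1})^{-1}x\le aa'/(a+a').$$

*Fact 3 (Sampling error [17]):* Let $f$ be a Schwartz function, $\hat f(\omega)=\int f(u)e^{-i\omega u}du$, and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Then

$$\Big|f(u)-\sum_{l\in\mathbb Z}f(l)\operatorname{sinc}(u-l)\Big|\le\frac1\pi\int_{|\omega|>\pi}|\hat f(\omega)|\,d\omega.$$

## Appendix B: Proof of Theorem 1

By (1), $\mathbb E\|\Phi[k]\|_F^2\le N(1-(2\varepsilon-\varepsilon^2)\lambda_2)^k$. Jensen's inequality gives the lower bound in (i). Part (ii) follows from (i), since $[\lambda_2,\lambda_2+\delta/2]$ contains an open interval of length $\delta/(2N)$ free of eigenvalues. It remains to prove the upper bound in (i).

Put $K=Nb/(p\varepsilon\Delta)$ and $s=\lceil K^{12}\rceil$. By decreasing the constant in (4), we can make $K$ as large, and $(\varepsilon/\Delta)\log K$ as small, as any prescribed absolute constant.

### 1) Reduction to an irreducible factor

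Let $\mathcal A$ be the complex unital algebra generated by the possible Laplacians. Take a composition series of the complexification of $\mathbf 1^\perp$. On one of its factors, $\bar L$ has the eigenvalue $\lambda_2$. Realize that factor as the orthogonal difference $V$ of two consecutive invariant subspaces, and put $n=\dim V$.

Compression $S\mapsto S_V$ is multiplicative on $\mathcal A$ and does not increase norms. The matrix $\bar L_V$ is Hermitian, and its eigenvalues are eigenvalues of $\bar L$. It suffices to bound the decay rate on $V$. In this appendix, $x[k]$ denotes the normalized iteration on $V$.

*Lemma 1:* Let $\mathcal G$ be a set of possible Laplacians that spans all the others. Every $X\in\mathrm{End}(V)$ with $\|X\|\le1$ is a linear combination of at most $N^2$ matrices $S_V$, where each $S$ is a product of fewer than $N^2$ elements of $\mathcal G$. The coefficients have modulus at most $e^{CN^4b}$.

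*Proof.* The span of the products of length at most $l$ grows strictly with $l$ until it equals $\mathcal A$. Hence there is a basis $S_1,\dots,S_r$ modulo $\mathcal J$ made of products of fewer than $N^2$ matrices $d_0L$, with $L\in\mathcal G$. These are integer matrices of norm at most $2^{bN^2}$. By Fact 1, the integer matrix $(\operatorname{tr}S_iS_j)$ is invertible.

Let $\hat X\in\mathcal A/\mathcal J$ act as $X$ on $V$ and as zero on the factors not isomorphic to $V$. Then $\operatorname{tr}(\hat XS_i)$ equals $\operatorname{tr}(X(S_i)_V)$ times the multiplicity of $V$. Its modulus is at most $N2^{bN^2}$. Cramer's rule now bounds the coordinates of $\hat X$. ∎

### 2) Escape from hyperplanes

*Lemma 2:* Let $t$ be uniform on $\{0,\dots,s-1\}$ and independent of the graphs. For all unit vectors $x[0],\phi\in V$,

$$\mathbb P\big(|\phi^*x[t]|^2\ge e^{-s}\big)\ge\frac1{8N^2}.$$

The potential in the proof is a variant of Tyler's [18]. The comparison of two near-minimizers follows the usual uniqueness argument for canonical filtrations, as in [19].

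*Proof.* On the set $\mathcal Q=\{I\preceq Q\preceq e^sI\}$, define

$$F(Q)=\mathbb E\log(x^*[t]Qx[t]),\qquad D(Q)=\log\det Q,\qquad f(Q)=F(Q)-\frac{D(Q)^2}{4n^2s}.$$

Let $Q$ minimize $f$. Since $D\le ns$, replacing $Q$ by $e^{-a}Q$ would decrease $f$ by at least $a/2$. Hence $\lambda_{\min}(Q)=1$.

Let $L$ be an independent Laplacian and $M=I-\varepsilon L_V$. Obtain $Q'$ from $M^*QM$ by raising its eigenvalues below $1$ to $1$. Then

$$Q'\in\mathcal Q,\qquad M^*QM\preceq Q'\preceq4M^*QM,\qquad|D(Q')-D(Q)|\le2n.$$

Since $\|M\|\le1$, telescoping over $t$ gives

$$\mathbb EF(Q')\le\log4+\mathbb E\log(x^*[t+1]Qx[t+1])\le F(Q)+\log4+1.$$

Thus the nonnegative variable $f(Q')-f(Q)$ has mean less than $4$. The set $\mathcal G$ of Laplacians for which it is at most $4/p$ has probability greater than $1-p$. By A.2, $\mathcal G$ spans all possible Laplacians.

Fix $L\in\mathcal G$. The means $Q_+=(Q+Q')/2$ and $Q_-=2(Q^{-1}+Q'^{-1})^{-1}$ belong to $\mathcal Q$. Fact 2 gives
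$$F(Q_+)+F(Q_-)\le F(Q)+F(Q').$$
If $\mu_i$ are the eigenvalues of $Q^{-1}Q'$, then

$$D(Q_\pm)=\frac{D(Q)+D(Q')}2\pm d,\qquad d=\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}.$$

By minimality,

$$0\le f(Q_+)+f(Q_-)-2f(Q)\le\frac4p-\frac{d^2-n^2}{2n^2s}.$$

So $d\le d_1:=3N\sqrt{s/p}$. In the operator norm induced by $Q$, we obtain $\|M\|_Q\le\max_i\sqrt{\mu_i}\le2e^{d_1}$, and hence $\|L_V\|_Q\le3e^{d_1}/\varepsilon$.

Apply Lemma 1 to $X=yy'^*$, where $y$ and $y'$ are unit eigenvectors of $Q$ for its largest and smallest eigenvalues. Since $\|X\|_Q^2=\lambda_{\max}(Q)$,

$$D(Q)\le2N\big(CN^4b+N^2(d_1+\log(3/\varepsilon))\big)\le CK^5\sqrt s\le s/2.$$

As $F\ge0$, this gives $\min f\ge-s/(16n^2)$.

Finally, take $Q_0=I+(e^s-1)\phi\phi^*$. Since $D(Q_0)=s$, we get $F(Q_0)\ge3s/(16n^2)$. On the other hand,
$$F(Q_0)\le\log2+s\,\mathbb P(|\phi^*x[t]|^2\ge e^{-s}).$$
The lemma follows. ∎

### 3) Leaving the slow region is rare

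Let $P\ne0$ be the spectral projector of $\bar L_V$ for the eigenvalues at most $\lambda$. For a unit vector $x$, put

$$\chi(x)=\|Px\|^2,\qquad R(x)=x^*\bar L_Vx,\qquad G(x)=\chi(x)R(x)-x^*P\bar L_Vx.$$

The spectral decomposition gives

$$G\ge\Delta\chi(1-\chi),\qquad G\ge\chi(R-\lambda).\tag{5}$$

One step changes $\chi$ by $O(\varepsilon)$, and by Taylor's formula the conditional mean of the change is $2\varepsilon G+O(\varepsilon^2)$. This mean is at least $\varepsilon\Delta/4$ when $1/2\le\chi\le3/4$.

A downward crossing of this band in $l$ steps requires a martingale deviation of at least $1/5+l\varepsilon\Delta/4$. By Azuma's inequality its probability is at most $e^{-c\Delta/\varepsilon}$, uniformly in $l$. Consequently,

$$\mathbb P(\chi\text{ passes from }\ge3/4\text{ to }<1/2\text{ within }k\text{ given steps})\le k^2e^{-c\Delta/\varepsilon}.\tag{6}$$

For $k\le2s^3$, this is at most $\varepsilon$.

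### 4) Returning takes polynomial time

Consider an unnormalized trajectory $v[k]$.

- While $\chi\ge1/2$, the increments of $\log\|Pv[k]\|$ are $O(\varepsilon)$, with conditional mean at least $-\varepsilon\lambda-C\varepsilon^2$.
- While $\chi\le3/4$, the increments of $\log\|(I-P)v[k]\|$ are $O(\varepsilon)$, with conditional mean at most $-\varepsilon(\lambda+\Delta)+C\varepsilon^2$.

Let $B$ be the product of the $s^2$ matrices that follow the time $t$ of Lemma 2. It is independent of $x[t]$. Follow a vector in the range of $P$. By (6) and Azuma's inequality for the stopped process, $\|B\|\ge e^{-\varepsilon s^2(\lambda+\Delta/3)}$ with probability at least $1/2$. Conditionally on $B$, apply Lemma 2 to its top right singular vector. With probability at least $1/(16N^2)$,

$$\|Bx[t]\|\ge e^{-s/2}e^{-\varepsilon s^2(\lambda+\Delta/3)}>2e^{-\varepsilon s^2(\lambda+2\Delta/3)}.\tag{7}$$

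By the second increment bound, the probability that (7) holds while $\chi\le3/4$ throughout these $s^2$ steps is at most $e^{-c\Delta^2s^2}$. Thus, from any state, $\chi$ reaches $3/4$ within $2s^2$ steps with probability at least $1/(20N^2)$.

Repeat this $s$ times and use (6). We obtain $\mathbb P(\chi(x[k])<1/2)\le2\varepsilon$ for all $k\ge2s^3$.

Since $\chi$ is bounded, the long-run average of $\mathbb EG(x[k])$ is $O(\varepsilon)$. By (5), $R\le\lambda+2G+\mathbb 1\{\chi<1/2\}$. Hence the long-run average of $\mathbb ER(x[k])$ is at most $\lambda+C\varepsilon$. The expected increment of $\log\|v[k]\|$ is $-\varepsilon\,\mathbb ER(x[k])+O(\varepsilon^2)$, so $\rho(\varepsilon)\le\lambda+C\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

We first construct i.i.d. matrices, called *letters*, on an auxiliary Euclidean space. We then realize them as consensus matrices.

Let $\kappa$ be the smallest even integer above $C_0/(\varepsilon\delta)$, where $C_0$ is a large absolute constant. Asymptotic notation refers to $\kappa\to\infty$, with absolute implied constants. Set

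$$m=\kappa^6,\quad q=2\kappa^{10},\quad w=\kappa^{47},\quad\sigma=\kappa^{50},\quad\tau=e^{-\kappa},\quad T=\kappa^{120000},$$

$$g=\lfloor\varepsilon q/288\rfloor,\quad n=36g\sigma,\quad\eta=\frac2{q\sigma},\quad\theta=\eta n\in[\varepsilon/5,\varepsilon/4].$$

A matrix is *negligible* if its norm is at most $\kappa^{O(1)}\tau$. All dimensions will be $\kappa^{O(1)}$.

### 1) Counters and packets

A *counter* of dimension $r+1$ consists of the matrix $Z=\operatorname{diag}(1-i\tau)_{i=0}^r$ and the vectors $y_j=Z^j\mathbf 1$. For $|j|\le\kappa^{O(1)}$, the matrix $Z^j-I$ is negligible.

The Lagrange polynomials for the nodes $1-i\tau$ have coefficients at most $(2/\tau)^r$ in modulus. Therefore any $r+1$ consecutive vectors $y_j$ in this range satisfy

$$\Big\|\sum_jc_jy_j\Big\|\ge e^{-2\kappa r}\|c\|.\tag{8}$$

Take a counter of dimension $2w+1$. Define $\psi_a\in\mathbb R^n$ by $\psi_a(l)=e^{-(l-a)^2/(2\sigma)}$, for *sites* $l=1,\dots,n$. A *label* is a pair of integers $(k,j)$ such that

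$$k\equiv j\pmod q,\qquad|j|\le w,\qquad2k/q\in[3\sigma,n-3\sigma].$$

Its *packet* is $\xi_{k,j}=\psi_{2k/q}\otimes y_j$, and its *position* is $2k/q$.

*Lemma 3:* The packets satisfy $\|\sum c_{k,j}\xi_{k,j}\|\ge e^{-2\sigma}\|c\|$.

*Proof.* For fixed $j$, the positions lie in a progression $a+2\mathbb Z$. First regard $\psi_a$ as a sequence on $\mathbb Z$. By Poisson summation, for $|\omega|\le\pi/2$ its Fourier series has modulus at least

$$\sqrt{2\pi\sigma}\,\big(e^{-\pi^2\sigma/8}-3e^{-9\pi^2\sigma/8}\big)\ge2e^{-\pi^2\sigma/8}.$$

Parseval's identity gives $\|\sum_lc_l\psi_{a+2l}\|\ge\sqrt2\,e^{-\pi^2\sigma/8}\|c\|$. Restricting to the sites loses at most $\kappa^{O(1)}e^{-9\sigma/2}\|c\|$. Combining the different values of $j$ costs a factor $e^{-4\kappa w}=e^{-o(\sigma)}$, by (8). Since $\pi^2/8<2$, the lemma follows. ∎

### 2) The conveyor

Define the $n\times n$ matrices

$$D=\operatorname{diag}(e^{-\eta l}),\qquad H_{ll'}=\operatorname{sinc}(l-l'-\kappa^{-2}).$$

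Completing the square shows that $D\psi_a$ is a multiple of $\psi_{a-2/q}$. For $a\in[3\sigma,n-3\sigma]$, Fact 3 and the Gaussian tail bound give

$$\|H\psi_a-\psi_{a+\kappa^{-2}}\|+\|H^T\psi_a-\psi_{a-\kappa^{-2}}\|\le e^{-4\sigma}.\tag{9}$$

The absolute row and column sums of $H-I$ are $O(\kappa^{-2}\log\kappa)$.

We use four moves on $\mathbb R^n\otimes\mathbb R^{2w+1}$.

| Move | Matrix | Increment of $(k,j)$ | Probability |
|---|---|---|---|
| damp | $D\otimes Z^{-1}$ | $(-1,-1)$ | $p_0$ |
| up | $e^{-1/\kappa}(H\otimes Z^{\kappa^8}+E_\uparrow)$ | $(\kappa^8,\kappa^8)$ | $e^{1/\kappa}/m$ |
| down | $H^T\otimes Z^{-\kappa^8}+E_\downarrow$ | $(-\kappa^8,-\kappa^8)$ | $1/m$ |
| reset | $I\otimes Z^{-q}$ | $(0,-q)$ | $p_r$ |

Here

$$E_\uparrow\xi_{k,j}=\xi_{k+\kappa^8,j+\kappa^8}-(H\otimes Z^{\kappa^8})\xi_{k,j}$$

whenever both pairs are labels. The map $E_\uparrow$ vanishes on the other packets and on the orthogonal complement of all packets. Define $E_\downarrow$ in the same way. By Lemma 3 and (9), both maps are well defined and have norm at most $e^{-\sigma}$.

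Each move now sends a packet **exactly** to a multiple of the packet with the incremented label, provided the incremented pair is a label.

The letters introduced later have increment $(0,0)$ and prescribed total probability $o(1/m)$. Choose $p_0$ and $p_r$ so that the probabilities sum to one and the mean increment of $j$ is zero. The mean increment of $k$ is then

$$v=\kappa^2(e^{1/\kappa}-1)-p_0=\kappa+O(1),$$

with $p_r=v/q$ and $p_0=1-O(1/m)$.

Divide the sites into $3g$ consecutive *zones* of length $12\sigma$. For $z\le g$, let $V_z$ be the span of the packets with $|j|\le w/2$ and position in $12\sigma(z-1)+[4\sigma,8\sigma)$. Then $\dim V_z=2\sigma(w+1)$. By Lemma 3 and the Gaussian tail bound, a unit vector of $V_z$ has norm at most $e^{-5\sigma}$ outside zone $z$.

Put $V=\sum_{z\le g}V_z$ and $U=(D\otimes Z^{-1})^m$. Let $\Pi$ be the orthogonal projector onto the span of the packets with position at least $n/2$. A unit vector in its range has norm at most $e^{-2\sigma}$ on the sites below $n/2-3\sigma$. Since $m\eta\sigma=o(1)$ and $U$ is diagonal,

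$$\|U\Pi\|=\|\Pi U\|\le3e^{-m\theta/2}.\tag{10}$$

### 3) The full state space

The space is $\mathcal C\oplus\mathcal S\oplus\mathcal R$. A letter acts as the identity wherever no action is specified.

*Conveyors.* The space $\mathcal C=\mathcal C_1\oplus\dots\oplus\mathcal C_4$ consists of four copies of $\mathbb R^n\otimes\mathbb R^{2w+1}$. A move with matrix $M$ acts by

$$M\oplus M^T\oplus|M|\oplus|M|^T,$$

where absolute values are entrywise. The last two copies serve only to remove signs in Step 7.

*Store.* The space $\mathcal S$ has $144$ compartments $\mathcal S_i$. Each is an orthogonal sum of copies of $V_1,\dots,V_g$, called its *levels*. Every damping letter carries an independent fair sign $\pm$, and multiplies level $z$ by

$$\exp\big(-12\eta\sigma(z-1)\pm1/\kappa\big).$$

Let $U_S$ multiply level $z$ by $e^{-12m\eta\sigma(z-1)}$. Then $m$ damping letters whose signs sum to $\pm\kappa^3$ act on the store as $e^{\pm\kappa^2}U_S$.

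*Trap.* The space $\mathcal R$ is the tensor product of $\mathcal C$ with $\nu=240000$ counters of dimension $\kappa+1$. A damping letter multiplies $\mathcal R$ by $e^{-\theta/3}$. For $1\le i\le\nu$, a *tick* letter of probability $\kappa^{-i/2}/m$ applies $Z$ to the $i$th of these counters.

By (8), a counter of this dimension has a functional $\phi_0$ of norm at most $e^{2\kappa^2}$, with $\phi_0(y_0)=1$ and $\phi_0(y_j)=0$ for $1\le j\le\kappa$. Put $\phi=\phi_0^{\otimes\nu}$.

### 4) Exchanges

An *exchange* is a word consisting of an opening letter $I+C_+$, then $m$ damping letters, then a closing letter $I+C_-$. Here $C_+$ maps a source summand to a target summand, and $C_-$ maps back. Suppose that the damping letters act on these summands by $U_1$ and $U_2$. Their contents change according to

$$(x,y)\mapsto\big((U_1+C_-U_2C_+)x+C_-U_2y,\ \ U_2(y+C_+x)\big).\tag{11}$$

We use four types. Each opening and each closing letter has probability $\kappa^{-100}$.

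**(a) From $\mathcal C$ to $\mathcal R$.** Put

$$C_+x=\tau\,x\otimes y_0^{\otimes\nu},\qquad C_-=-\tau^{-1}e^{m\theta/3}(U\Pi\oplus\Pi U\oplus0\oplus0)\otimes\phi.$$

By (10), $\|C_-\|\le3\exp(\kappa+2\nu\kappa^2-m\theta/6)$, which is negligible. If $C_-$ does not see the earlier content of the trap, the exchange acts by $U(I-\Pi)$ on $\mathcal C_1$, by $(I-\Pi)U$ on $\mathcal C_2$, and by $U$ on the other two copies.

**(b) From $\mathcal C$ to $\mathcal S$, with sign sum $+\kappa^3$.** Three zones of $\mathcal C$ have dimension $144\sigma(2w+1)$, which is at most $144\dim V_z$. Choose an isometry $J:\mathcal C\to\mathcal S$ that maps zones $3z-2,3z-1,3z$ into level $z$. Put

$$C_+=\tau J,\qquad C_-=-\tau^{-1}e^{-\kappa^2}U^{\oplus4}J^TU_S^{-1}.$$

Since $3z-2\ge z$, we have $\|U^{\oplus4}J^TU_S^{-1}\|\le2$. By (11), if the store is empty beforehand, then $\mathcal C$ is empty afterwards.

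**(c$_i$) From $\mathcal S_i$ to $\mathcal C_1$, with sign sum $-\kappa^3$.** Let $J_1:\mathcal S_i\to V$ be the sum of the inclusions of the levels, and put $G=UJ_1U_S^{-1}$. The spaces $V_z$ are concentrated on disjoint zones up to $e^{-5\sigma}$, and $12m\eta\sigma=o(1)$. The parts outside these zones are amplified by at most $2e^{m\theta}=e^{o(\sigma)}$. Hence $G$ is within $o(1)$ of an isometry, and has a left inverse $G^+$ of norm at most $2$. Put

$$C_+=\tau J_1,\qquad C_-=-\tau^{-1}e^{-\kappa^2}G^+.$$

Then $C_-UC_+=-e^{-\kappa^2}U_S$. If $\mathcal C$ is empty beforehand, the exchange empties $\mathcal S_i$ and leaves in $\mathcal C$ a vector of $UV\subset\mathcal C_1$.

**(d$_i$) From $\mathcal S_i$ to $\mathcal C_2$, with sign sum $-\kappa^3$.** Use the transposes of the previous maps, in reverse order:

$$C_+=-\tau^{-1}e^{-\kappa^2}(G^+)^T,\qquad C_-=\tau J_1^T.$$

If the content of $\mathcal C_2$ is orthogonal to $UV$ beforehand, the exchange empties $\mathcal S_i$.

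All the maps $C_\pm$ are negligible. We reserve one last *balancing* letter, of probability $T^{-2}$, which will be the identity plus a negligible antisymmetric matrix. Opening, closing and balancing letters are called *special*.

Since $p_0^m\ge c$ and $\kappa^3=\sqrt m$, Stirling's formula shows that each exchange occurs at a given time with probability at least $c\kappa^{-203}$.

### 5) A cycle that clears all slow modes

Let $t_1=\lceil nq/(4v)\rceil\le\kappa^{69}$. A *transit* is a word of length $t_1$ without special letters such that, for each prefix of length $t$,

$$\Big|\sum\Delta j\Big|\le w/4,\qquad\Big|\sum\Delta k-vt\Big|\le w/4.$$

Increments are bounded by $q$, and $q\sqrt{t_1}=o(w)$. By Kolmogorov's inequality, a random word is a transit with probability at least $1/2$. The same holds for reversed transits.

Apply $m$ damping letters and then a transit to one of the packets spanning $V$. Its counter stays within $w/2+m+w/4<w$. Its position stays in $[3\sigma,n-3\sigma]$ and ends above $n/2$. Thus the product $B$ of a transit on $\mathcal C_1$ satisfies

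$$(I-\Pi)BUV=0.\tag{12}$$

The reversed word acts on $\mathcal C_2$ as $B^T$. By (12), the range of $B^T(I-\Pi)$ is orthogonal to $UV$.

Put $\ell=m\kappa<t_1$. A *cycle* begins and ends with $\ell$ letters that are not special. Between them come three consecutive phases:

1. For $i=1,\dots,144$: exchange (a), a reversed transit, exchange (d$_i$).
2. Exchange (b).
3. For $i=1,\dots,144$: exchange (c$_i$), a transit, exchange (a).

*Lemma 4:* Suppose that each closing letter of type (a) in a cycle sees only the content inserted by its own opening letter. Then the component in $\mathcal C\oplus\mathcal S$ is zero at the end of the cycle, whatever its initial value.

*Proof.* In phase 1, exchange (a) places the content of $\mathcal C_2$ in the range of $I-\Pi$. The reversed transit makes it orthogonal to $UV$, so (d$_i$) empties $\mathcal S_i$. No later letter of this phase writes into that compartment. Hence phase 1 empties the store.

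Phase 2 then empties $\mathcal C$ and refills the store.

In phase 3, exchange (c$_i$) empties $\mathcal S_i$ and leaves a vector of $UV$. By (12), the transit carries this vector into the range of $\Pi$, and exchange (a) removes it. So $\mathcal C$ is empty again for the next compartment, and both $\mathcal C$ and $\mathcal S$ are empty at the end. ∎

A cycle has a fixed length of at most $\kappa^{70}$. It contains $577$ exchanges and $288$ transits or reversed transits. Since $203\cdot577<118000$, its probability is at least $\kappa^{-118000}$.

### 6) The decay rate

With probability $1-o(1)$, the first $T$ letters have the following three properties.

1. None is the balancing letter.
2. Every interval of length at least $T/20$ contains a cycle. Indeed, each fortieth of the horizon contains at least $\kappa^{119000}$ disjoint trials.
3. In every interval of length $t\ge\ell$, some tick letter occurs between $1$ and $\kappa$ times. Indeed, some tick has expected count in $[\kappa^{1/4},\kappa^{3/4}]$. The failure probability is at most $2e^{-\kappa^{1/4}}$, and there are at most $T^2$ intervals.

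Multiply every letter by $e^{-3/\kappa}$. This preserves all cancellations. The absolute row and column sums of every letter are now at most $1-1/\kappa$, so every letter is a contraction.

Write $M_t$ for the letter at time $t$. Let $P$ project onto $\mathcal R$, and put

$$F(s,t)=(I-P)M_t\cdots M_{s+1}(I-P),\qquad0\le s\le t\le T.$$

We claim that, under properties 1 and 3, $F(s,t)=0$ whenever $(s,t]$ contains a cycle.

Start at time $s$ with an empty trap. Its later content is a sum of terms $x\otimes y_{j_1}\otimes\dots\otimes y_{j_\nu}$, one for each opening letter of type (a). Here $j_i$ counts the ticks of type $i$ since that letter. By property 3, $\phi$ annihilates every term whose age is at least $\ell$.

The exchanges of type (a) in a cycle are separated by transits or reversed transits, and the cycle begins with $\ell$ letters that are not special. Thus Lemma 4 applies. After the last $\ell$ letters of the cycle, every term in the trap is too old to be read. The component in $\mathcal C\oplus\mathcal S$ therefore stays zero up to time $T$, which proves the claim.

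Now insert $I=P+(I-P)$ at all times $0,\dots,T$. Grouping terms by the first and last occurrence of $I-P$ gives

$$M_T\cdots M_1=PM_TP\cdots PM_1P+\sum_{s\le t}(PM_T\cdots PM_{t+1})\,F(s,t)\,(M_sP\cdots M_1P).$$

Each damping letter outside $(s,t]$ contributes a factor of at most $e^{-\theta/3}$. Let $n_0$ be the number of damping letters, and let $t^*$ be the largest $t-s$ with $F(s,t)\ne0$. Then

$$\|M_T\cdots M_1\|\le(T+2)^2e^{-\theta(n_0-t^*)/3}.$$

We have $\mathbb En_0=(1-o(1))T$ and, by the claim and property 2, $\mathbb Et^*\le(1/20+o(1))T$. Since $\theta\ge\varepsilon/5$,

$$\mathbb E\log\|M_T\cdots M_1\|\le-0.06\,\varepsilon T.\tag{13}$$

### 7) Realization as a random graph

*Symmetry of the mean.* Up to negligible terms and the common factor $e^{-3/\kappa}$, the up and down moves contribute

$$\tfrac1m(H+H^T)\otimes I\ \text{ on }\mathcal C_1,\mathcal C_2,\qquad\tfrac1m(|H|+|H|^T)\otimes I\ \text{ on }\mathcal C_3,\mathcal C_4$$

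to the mean. All other contributions are diagonal up to negligible terms. The antisymmetric part of the mean is therefore negligible, and remains so after multiplication by $T^2$. Choose the balancing letter to cancel it exactly.

*Signs.* We use the standard double cover [20]. Pass to normalized sum and difference coordinates on $\mathcal C_1\oplus\mathcal C_3$ and on $\mathcal C_2\oplus\mathcal C_4$. Then $M\oplus|M|$ becomes

$$\frac12\begin{pmatrix}|M|+M&|M|-M\\|M|-M&|M|+M\end{pmatrix}.$$

Every letter is now entrywise nonnegative up to a negligible matrix. Its absolute row and column sums are still at most $1-1/\kappa$, and its diagonal entries are at least $1-\varepsilon/4-O(1/\kappa)$.

*Conservation of mass.* Let $d$ be the dimension of the state space, so that $\kappa^{240000}\le d\le\kappa^{240200}$. Take one node for each coordinate and add a hub of $h=d^3$ nodes. Then $N=d+h\le\kappa^{10^6}$. Define

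$$E=\begin{pmatrix}I_d\\-h^{-1}\mathbf 1_h\mathbf 1_d^T\end{pmatrix}\big(I_d+h^{-1}\mathbf 1_d\mathbf 1_d^T\big)^{-1/2}.$$

This is an isometry into $\mathbf 1^\perp$. The orthogonal complement of its range in $\mathbf 1^\perp$ consists of the zero-sum vectors supported on the hub. Let $P_h$ project onto them. For each letter $M$, put

$$W=\frac{\mathbf 1\mathbf 1^T}N+EME^T+\Big(1-\frac\varepsilon4\Big)P_h,\qquad L=\frac{I-W}\varepsilon.$$

The row and column sums of $W$ equal one. Let $r_i$ and $c_j$ be the row and column sums of $M$. Up to errors $O(d/h^2)$, the off-diagonal entries of $W$ are as follows.

| Row | Column | Entry |
|---|---|---|
| coordinate $i$ | coordinate $j$ | $M_{ij}+\big(1-(r_i+c_j)/2\big)/h$ |
| coordinate $i$ | hub | $(1-r_i)/h$ |
| hub | coordinate $j$ | $(1-c_j)/h$ |
| hub | hub | $\varepsilon/(4h)$ |

All these entries exceed $1/(2\kappa h)$. Hence $L$ is the Laplacian of a balanced digraph. Its degrees are at most $1/3$, and its mean is symmetric with $\lambda_2>0$.

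On $\mathbf 1^\perp$, the matrix $W$ is orthogonally equivalent to $M\oplus(1-\varepsilon/4)I$. Thus (13) also holds for $\Phi[T]$, because the pathwise bound preceding (13) exceeds $(1-\varepsilon/4)^T$.

At a coordinate in the first level of the store, every letter has diagonal entry at least $1-5/\kappa$. The Rayleigh principle gives
$$\lambda_2\le5/(\varepsilon\kappa)\le\delta/2.$$

*Finite description.* Round the probabilities to multiples of $2^{-10T}$, keeping their sum equal to one. Round the leading $(N-1)\times(N-1)$ block of each $L$ in the same way, and complete the last row and column so that all row and column sums vanish. Restore the symmetry of the mean by an antisymmetric change of the balancing Laplacian.

Each matrix moves by at most $\kappa^{O(1)}2^{-10T}$, so A.1 and $\lambda_2\le\delta$ still hold. Since $2^{-T}\le\|\Phi[T]\|\le1$, the quantity $\mathbb E\log\|\Phi[T]\|$ changes by at most $1$.

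The weights now have a common denominator of at most $2^{20T+1}\le2^N$. Every possible graph has probability at least $1/(2T^2)\ge1/N$. Therefore A.2 holds with $b=N$ and $p=1/N$.

Finally, (2) and (13) give $\rho(\varepsilon)\ge1/20$, and (3) gives $\liminf_kz[k]\ge1/40$. ∎
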